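# Escape exponents for quadratic programming with sign-indefinite quadratic equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $\operatorname{tr}\Theta^{\mathrm T}M\Theta$ over real $n\times r$ matrices $\Theta$ subject to $k$ constraints $\operatorname{tr}\Theta^{\mathrm T}N_i\Theta=\gamma_i$, where $M$ is positive semidefinite and the $N_i$ may be indefinite. If the problem is feasible but has no solution, then the least squared norm of an $\varepsilon$-optimal point grows like $\varepsilon^{-\kappa}$. For every $k$ and $r$, we find all exponents $\kappa$ that occur as $n$ and the data vary. If $k<(r+1)(r+2)/2$, they are exactly the ratios $p/q$ of positive integers with $p+q\le 2^k$. For problems with positive infimum, $2^k$ is replaced by $2^{k-1}$. If $k\ge(r+1)(r+2)/2$, every positive rational number occurs, even with positive infimum. For a vector unknown, there is thus one exponent for one constraint, five for two, and infinitely many for three.

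**Keywords** Matrix pencil · Quadratic programming · Unattained infimum · Mediated set

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, let $N_1,\dots,N_k\in\mathbb R^{n\times n}$ be symmetric, and let $\gamma\in\mathbb R^k$. This paper concerns the problem

$$\min_{\Theta\in\mathbb R^{n\times r}}\ \operatorname{tr}\Theta^{\mathrm T}M\Theta \tag{1}$$

subject to

$$\operatorname{tr}\Theta^{\mathrm T}N_i\Theta=\gamma_i,\qquad i=1,\dots,k. \tag{2}$$

The objective is bounded below, but its infimum need not be attained.

Palanthandalam-Madapusi, Van Pelt, and Bernstein [11] treat the case $k=r=1$, $\gamma>0$. They describe the solution set by a generalized eigenvalue $\alpha_{\max}$ of $(M,N_1)$. They show that a solution exists whenever the infimum $\alpha_{\max}\gamma$ is positive [11, Corollary 8.7], and that a zero infimum can be unattained [11, Example 2]. With one constraint, existence can therefore fail only in a restricted way. We ask how much of this rigidity survives when constraints are added.

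Attainment under one inhomogeneous constraint is studied in [8,18]. With several quadratic constraints attainment can fail [9], and it is NP-hard to decide in general [1]. We measure the failure by the *escape exponent* $\kappa$: the least squared norm of a feasible point whose cost is within $\varepsilon$ of the infimum has order $\varepsilon^{-\kappa}$. A different exponent, that of the gradient inequality at a minimizer, is studied for one constraint in [19].

The closest quantitative results concern semidefinite programs. When the semidefinite relaxation of (1), (2) is exact, Sturm's error bound [16] leads to an upper bound on $\kappa$ that is exponential in the singularity degree, and his repeated-squaring example shows that exponential behavior occurs. Rates of eigenvalues and of variables are related to the singularity degree in [13,15]. Bounds on central-path exponents that depend on the matrix size are given in [4]. These results bound exponents, but do not say which exponents occur.

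Our main result, Theorem 7.1, gives the complete list. For $k<(r+1)(r+2)/2$, the escape exponents form the finite set

$$\mathcal K_k\triangleq\{p/q:\ p,q\text{ positive integers},\ p+q\le2^k\}, \tag{3}$$

although $n$ is unrestricted. Those of problems with positive infimum form $\mathcal K_{k-1}$. The existence theorem of [11] is the case $\mathcal K_0=\varnothing$. The largest element of $\mathcal K_k$ is the value suggested by [16]. The new content is that the list is finite and is exactly (3). For $k\ge(r+1)(r+2)/2$, we construct examples with infimum $1$ and any prescribed positive rational exponent. Hence the range of $k$ cannot be enlarged.

The proof of finiteness uses midpoint relations among orders of magnitude. Such relations describe tropical spectrahedra under a genericity assumption [2], whereas our argument applies to arbitrary real coefficient matrices. The sets that arise are one-dimensional versions of Reznick's mediated sets [14]. Their economical construction is known from second-order cone representations of power functions [10,17]. The threshold for $k$ is that of the Barvinok–Pataki rank bound [3,12]. A related contrast between two and three quadrics, for the number of connected components, appears in [6].

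**Notation** $A\ge0$ and $A>0$ mean that the symmetric matrix $A$ is positive semidefinite and positive definite, and $\mathcal N(A)$ is its null space. The Euclidean and Frobenius norms are both written $\|\cdot\|$. We write $f\asymp g$ if $f/g$ lies between two positive constants for all sufficiently small positive arguments. Finally, $\tau_r\triangleq(r+1)(r+2)/2$.

## 2 Escape exponent

Let $\mathcal J(\Theta)$ be the objective in (1), and let $\mathcal D$ be the set defined by (2). If $\mathcal D\ne\varnothing$, then we put $v\triangleq\inf_{\mathcal D}\mathcal J$ and, for $\varepsilon,\delta>0$,

$$\rho(\varepsilon)\triangleq\min\{\|\Theta\|^2:\ \Theta\in\mathcal D,\ \mathcal J(\Theta)\le v+\varepsilon\},$$

$$g(\delta)\triangleq\min_{\Theta\in\mathcal D}\big(\mathcal J(\Theta)+\delta\|\Theta\|^2\big)-v.$$

Both functions are semialgebraic. We use the following standard property of such functions (see [7]).

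**Fact 2.1** *Let $f$ be a semialgebraic function on $(0,1]$. Then either $f$ vanishes near $0$, or $f(\delta)=c\,\delta^\beta(1+o(1))$ as $\delta\downarrow0$, where $c\ne0$ and $\beta$ is rational.*

We call $\beta$ the *order* of $f$.

By compactness, a feasible problem has a solution if and only if $\rho$ is bounded. Hence a feasible problem without a solution satisfies

$$\rho(\varepsilon)\asymp\varepsilon^{-\kappa}$$

for a unique rational $\kappa>0$, its *escape exponent*. Let $\mathcal E(k,r)$ be the set of all escape exponents as $n,M,N_i,\gamma$ vary. Let $\mathcal E_+(k,r)$ be the set of those that occur with $v>0$. Since a constraint can be repeated, both sets increase with $k$.

**Lemma 2.2** *If (1), (2) has escape exponent $\kappa$, then $g(\delta)\asymp\delta^{1/(1+\kappa)}$. If it has a solution, then $g(\delta)=O(\delta)$.*

*Proof* In the first case, the definitions give $g(\delta)=\inf_{\varepsilon>0}(\varepsilon+\delta\rho(\varepsilon))$. The choice $\varepsilon_0=\delta^{1/(1+\kappa)}$ yields the upper bound. Since $\rho$ is nonincreasing, the infimum is at least $\min\{\varepsilon_0,\delta\rho(\varepsilon_0)\}\asymp\varepsilon_0$. In the second case, $g(\delta)\le\delta\|\Theta\|^2$ for any solution $\Theta$. □

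The next result is a standard consequence of semidefinite duality. The supremum in it plays the role of $\alpha_{\max}\gamma$ in [11].

**Proposition 2.3** *Assume $k<\tau_r$, and let $\delta>0$. Then $\mathcal D\neq\varnothing$ if and only if the supremum below is finite, and in that case*

$$v+g(\delta)=\sup\Big\{\gamma^{\mathrm T}\alpha:\ \sum_{i=1}^k\alpha_iN_i\le M+\delta I\Big\}. \tag{4}$$

*Proof* For every $\Theta\in\mathcal D$, the supremum is at most $\mathcal J(\Theta)+\delta\|\Theta\|^2$. Suppose that it is finite. Since $\alpha=0$ is strictly feasible, the conic duality theorem [5] shows that it equals the attained minimum of $\operatorname{tr}(M+\delta I)X$ over

$$\mathcal C\triangleq\{X\ge0:\ \operatorname{tr}N_iX=\gamma_i,\ i=1,\dots,k\}.$$

The minimizers form a compact face of $\mathcal C$, so one of them is an extreme point of $\mathcal C$. The rank $s$ of an extreme point satisfies $s(s+1)/2\le k$ [3,12]. Thus $s\le r$, and this minimizer equals $\Theta\Theta^{\mathrm T}$ for some $\Theta\in\mathcal D$. □

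## 3 Mediated sets

A finite set $\mathcal B$ with $\{0,1\}\subseteq\mathcal B\subset[0,1]$ is *mediated* if every point of $\mathcal B^\circ\triangleq\mathcal B\setminus\{0,1\}$ is the midpoint of two distinct points of $\mathcal B$. For each $\beta\in\mathcal B^\circ$, fix such points $\beta^-<\beta<\beta^+$. Let $T$ be the matrix indexed by $\mathcal B^\circ$ whose $(\beta,\beta')$ entry is $1/2$ if $\beta'\in\{\beta^-,\beta^+\}$ and $0$ otherwise.

**Lemma 3.1** *Let $\mathcal B$ be mediated with $1\le|\mathcal B^\circ|\le m$. Then $(I-T)^{-1}$ exists and has nonnegative entries. Furthermore, every point of $\mathcal B$ is a fraction with denominator at most $2^m$.*

*Proof* The matrix $T$ describes a random walk that moves from $\beta$ to $\beta^-$ or $\beta^+$ with equal probability and stops at $0$ or $1$. From every state, at most $m$ upward moves lead to $1$. Hence the row sums of $T^m$ are less than $1$, and the spectral radius of $T$ is less than $1$. It follows that $(I-T)^{-1}=\sum_{j\ge0}T^j$ and

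$$\det(I-T)=\exp\Big(-\sum_{j\ge1}\frac{\operatorname{tr}T^j}{j}\Big)\in(0,1].$$

The equations $2\beta=\beta^-+\beta^+$ form a linear system with integer matrix $2(I-T)$ and integer right-hand side. Its determinant is a positive integer not exceeding $2^m$, so Cramer's rule completes the proof. □

The converse is known in the language of cone representations [10,17]. We include the halving argument for completeness.

**Lemma 3.2** *Let $0<q<d\le2^m$ be integers. Then $\beta=q/d$ belongs to a mediated set $\mathcal B$ with $|\mathcal B^\circ|\le m$.*

*Proof* We maintain three points with nonnegative integer weights and weighted mean $\beta$. Initially, the points are $1,0,\beta$ and the weights are $q$, $d-q$, $2^m-d$.

Perform the following step $m$ times. Since the total weight is even, either no weight or exactly two weights are odd. In the latter case, let $w_1\ge w_2$ be the odd weights, carried by $z_1,z_2$. Replace $z_2$ by $(z_1+z_2)/2$, and replace the two weights by $w_1-w_2$ and $2w_2$. In either case, then halve all weights. The mean is unchanged.

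Let $\mathcal B$ consist of $0$, $1$, and the at most $m$ midpoints created. At the end the total weight is $1$, so all weight is located at $\beta$. This is not so initially. The first step after which it is so must create $\beta$ as the midpoint of two distinct points. Thus $\beta\in\mathcal B$, and all points used belong to $\mathcal B$. Every other point of $\mathcal B^\circ$, when first created, is also the midpoint of two distinct points. □

## 4 Orders of a perturbed matrix pencil

Let $m\ge0$, let $A_0,\dots,A_m\in\mathbb R^{n\times n}$ be symmetric, and define

$$A(x)\triangleq A_0+\sum_{i=1}^mx_iA_i,\qquad \mathcal F_\delta\triangleq\{x\in\mathbb R^m:\ A(x)+\delta I\ge0\}.$$

Throughout this section, $\mathcal F_0$ is nonempty and bounded. The sets $\mathcal F_\delta$, $\delta\geq 0$, have a common recession cone, so they are all compact. After a translation we assume $0\in\mathcal F_0$, that is, $A_0\ge0$. Then $\mathcal F_\delta$ contains a ball about $0$ with radius proportional to $\delta$.

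**Lemma 4.1** *Let $\|\cdot\|_\delta$, $0<\delta\le1$, be a semialgebraic family of norms on a finite-dimensional space. For $u\ne0$, let $\operatorname{ord}u$ be the order of $\|u\|_\delta$. Then there is a basis $(u_j)$ such that, for all $c\ne0$,*

$$\operatorname{ord}\sum_jc_ju_j=\min\{\operatorname{ord}u_j:\ c_j\ne0\}.$$

*Proof* By the triangle inequality, the sets $\{0\}\cup\{u\neq 0:\operatorname{ord}u\ge\beta\}$ form a chain of subspaces. Choose a basis that contains a basis of each of them. □

We call such a basis *adapted*. Apply Lemma 4.1 to linear functionals $\ell$ on $\mathbb R^m$, with $\|\ell\|_\delta\triangleq\max_{\mathcal F_\delta}|\ell|$. After a linear change of variables, the coordinates $x_1,\dots,x_m$ are an adapted basis. Their orders $\beta_1,\dots,\beta_m$ are rational numbers in $[0,1]$. Define

$$\beta_0\triangleq0,\qquad\beta_{m+1}\triangleq1,\qquad A_{m+1}\triangleq I,$$

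$$\mathcal B\triangleq\{\beta_0,\dots,\beta_{m+1}\},\qquad D_\delta\triangleq\operatorname{diag}(\delta^{\beta_1},\dots,\delta^{\beta_m}).$$

Our aim is to show that $\mathcal B$ is mediated.

**Lemma 4.2** *As $\delta\downarrow0$, the sets $\mathcal G_\delta\triangleq D_\delta^{-1}\mathcal F_\delta$ converge in the Hausdorff metric to a compact convex set $\mathcal G$ with nonempty interior.*

*Proof* The sets $\mathcal G_\delta$ are convex, uniformly bounded, and contain $0$. By Fact 2.1 their support functions converge pointwise, which gives the limit $\mathcal G$. For $0<t\le1$, the inclusion $\mathcal F_{t\delta}\subseteq\mathcal F_\delta$ reads $D_t\mathcal G_{t\delta}\subseteq\mathcal G_\delta$. Hence $D_t\mathcal G\subseteq\mathcal G$.

Suppose that $\mathcal G$ has empty interior. Since $0\in\mathcal G$, a nonzero functional $\sum c_ix_i$ vanishes on $\mathcal G$. Then $\sum c_it^{\beta_i}x_i=0$ for all $x\in\mathcal G$ and $t\in(0,1]$. Separating the powers of $t$, we obtain a nonzero functional $\ell=\sum_{\beta_i=\beta}c_ix_i$ that vanishes on $\mathcal G$. Thus

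$$\|\ell\|_\delta=\delta^\beta\max_{\mathcal G_\delta}|\ell|=o(\delta^\beta),$$

which contradicts adaptedness. □

Next, define norms on $\mathbb R^n$ by

$$\|u\|_\delta^2\triangleq\max_{x\in\mathcal F_\delta}u^{\mathrm T}(A(x)+\delta I)u,$$

and let $\omega(u)$ be the order of $\|u\|_\delta^2$. Let the columns $u_1,\dots,u_n$ of $U$ be an adapted basis. Put $\omega_j\triangleq\omega(u_j)$ and $\hat A_i\triangleq U^{\mathrm T}A_iU$.

**Lemma 4.3** *For all nonzero $u\in\mathbb R^n$,*

$$\omega(u)=\min\{\beta_i:\ 0\le i\le m+1,\ u^{\mathrm T}A_iu\ne0\}\in\mathcal B. \tag{5}$$

*Furthermore, for $0\le i\le m+1$,*

$$(\hat A_i)_{jl}\ne0\quad\text{implies}\quad2\beta_i\ge\omega_j+\omega_l. \tag{6}$$

*Proof* The affine function $f(x)=u^{\mathrm T}(A(x)+\delta I)u$ is nonnegative on $\mathcal F_\delta$. Its linear part $\ell=f-f(0)$ therefore satisfies

$$\max\{f(0),\|\ell\|_\delta\}\le\|u\|_\delta^2\le f(0)+\|\ell\|_\delta.$$

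Since $f(0)=u^{\mathrm T}A_0u+\delta\|u\|^2$ and the coordinates are adapted, (5) follows.

For $i=m+1$, (6) holds because $\omega_j,\omega_l\le1$. For $i=0$, a nonzero entry of $\hat A_0\ge0$ forces both corresponding diagonal entries to be nonzero, so $\omega_j=\omega_l=0$. Finally, the Cauchy–Schwarz inequality gives

$$|u_j^{\mathrm T}(A(x)+\delta I)u_l|\le\|u_j\|_\delta\|u_l\|_\delta,\qquad x\in\mathcal F_\delta.$$

Subtracting the value at $x=0$ shows that $\sum_{i=1}^mx_i(\hat A_i)_{jl}=O(\delta^{(\omega_j+\omega_l)/2})$ uniformly on $\mathcal F_\delta$. Adaptedness now yields (6) for $1\le i\le m$. □

Let $S_\delta\triangleq U\operatorname{diag}(\delta^{-\omega_1/2},\dots,\delta^{-\omega_n/2})$. For $y\in\mathbb R^m$, with the convention $y_0=y_{m+1}=1$, we have

$$\big[S_\delta^{\mathrm T}(A(D_\delta y)+\delta I)S_\delta\big]_{jl}=\sum_{i=0}^{m+1}y_i(\hat A_i)_{jl}\,\delta^{\beta_i-(\omega_j+\omega_l)/2}. \tag{7}$$

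By (6), this matrix converges as $\delta\downarrow 0$, uniformly for bounded $y$, to

$$L(y)\triangleq\sum_{i=0}^{m+1}y_iL_i.$$

Here $L_i$ retains the entries of $\hat A_i$ for which $2\beta_i=\omega_j+\omega_l$ and has zeros elsewhere.

**Lemma 4.4** *If $y$ is an interior point of $\mathcal G$, then $L(y)>0$.*

*Proof* Passing to the limit in (7) gives $L\ge0$ on $\mathcal G$. Suppose that $L(y)z=0$ with $z\ne0$. The affine function $z^{\mathrm T}L(\cdot)z$ is nonnegative on $\mathcal G$ and vanishes at an interior point, so it vanishes identically. Hence $L(y')z=0$ for all $y'\in\mathcal G$. This gives $L_iz=0$ for $1\le i\le m$ and $(L_0+L_{m+1})z=0$.

The matrices $L_0$ and $L_{m+1}$ are principal submatrices of $\hat A_0$ and $\hat A_{m+1}$, padded with zeros. They are thus positive semidefinite, and consequently $L_iz=0$ for all $i$.

Choose $\beta$ such that $z_j\ne0$ for some $j$ with $\omega_j=\beta$. Let $\tilde z$ retain the entries of $z$ with $\omega_j=\beta$ and have zeros elsewhere. If $\beta_i=\beta$, then the definition of $L_i$ gives

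$$\tilde z^{\mathrm T}\hat A_i\tilde z=\tilde z^{\mathrm T}L_iz=0.$$

By (5), $\omega(U\tilde z)\ne\beta$. This contradicts adaptedness of $(u_j)$. □

**Proposition 4.5** *The set $\mathcal B$ is mediated.*

*Proof* Suppose that $\beta\in\mathcal B^\circ$ is not the midpoint of two distinct points of $\mathcal B$. Fix an interior point $y$ of $\mathcal G$ with no zero coordinate. In the lists $(\beta_i)$ and $(\omega_j)$, replace every occurrence of $\beta$ by $\beta-\eta$, where $\eta>0$ is small. Let $D'_\delta$ and $S'_\delta$ be the corresponding scaling matrices. Identity (7) holds for the new lists.

The positive exponents in (7) remain positive. For a zero exponent, that is, for $2\beta_i=\omega_j+\omega_l$, there are three cases.

- If $\omega_j=\omega_l=\beta$, then $\beta_i=\beta$, and the exponent remains zero.
- If exactly one of $\omega_j,\omega_l$ equals $\beta$, then $\beta_i\ne\beta$, and the exponent becomes $\eta/2$.
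- If neither equals $\beta$, then $\beta_i\ne\beta$ by the choice of $\beta$, and the exponent remains zero.

The new limit is therefore obtained from $L(y)$ by replacing with zero the blocks that couple $\{j:\omega_j=\beta\}$ to its complement. By Lemma 4.4, this limit is positive definite. Thus $D'_\delta y\in\mathcal F_\delta$ for all small $\delta$.

If $\beta_i=\beta$, then the $i$th coordinate of this point is $y_i\delta^{\beta-\eta}$. This contradicts $\max_{\mathcal F_\delta}|x_i|\asymp\delta^\beta$. □

**Theorem 4.6** *Let $A(x)$ be an affine symmetric pencil in $m$ variables such that $\mathcal F_0$ is nonempty and bounded. Let $H\ge0$ be nonzero, and define*

$$\sigma(\delta)\triangleq\max\{s\ge0:\ sH\le A(x)+\delta I\text{ for some }x\in\mathbb R^m\}.$$

*Then $\sigma(\delta)\asymp\delta^\beta$, where $\beta\in[0,1]$ is a fraction with denominator at most $2^m$.*

*Proof* Every admissible $x$ lies in the compact set $\mathcal F_\delta$, so the maximum exists. Let

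$$\beta\triangleq\max\{\omega_j:\ u_j^{\mathrm T}Hu_j>0\}.$$

The inequalities $\sigma(\delta)\,u_j^{\mathrm T}Hu_j\le\|u_j\|_\delta^2$ give $\sigma(\delta)=O(\delta^\beta)$.

Conversely, $Hu_j=0$ whenever $\omega_j>\beta$, so $\delta^\beta S_\delta^{\mathrm T}HS_\delta$ is bounded. Let $y$ be an interior point of $\mathcal G$. By Lemma 4.4, there is $c>0$ such that $c\,\delta^\beta H\le A(D_\delta y)+\delta I$ for all small $\delta$. Hence $\sigma(\delta)\asymp\delta^\beta$.

Finally, $\beta\in\mathcal B$ by (5), and $|\mathcal B^\circ|\le m$. If $\beta\notin\{0,1\}$, then Proposition 4.5 and Lemma 3.1 bound its denominator. □

## 5 Escape exponents for $k<\tau_r$

By (3), a positive number $\kappa$ belongs to $\mathcal K_m$ if and only if $1/(1+\kappa)$ is a fraction with denominator at most $2^m$.

**Proposition 5.1** *Assume $k<\tau_r$. Then $\mathcal E(k,r)\subseteq\mathcal K_k$ and $\mathcal E_+(k,r)\subseteq\mathcal K_{k-1}$.*

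*Proof* Consider a problem with escape exponent $\kappa$. Then $\gamma\ne0$, since otherwise $\Theta=0$ is a solution. We first reduce to the case in which

$$\sum_ih_iN_i\le0\ \text{ and }\ \gamma^{\mathrm T}h\ge0\quad\text{imply}\quad h=0. \tag{8}$$

Suppose that $h\ne0$ violates (8), and put $W=-\sum h_iN_i\ge0$. For $\Theta\in\mathcal D$,

$$0\le\operatorname{tr}\Theta^{\mathrm T}W\Theta=-\gamma^{\mathrm T}h\le0.$$

Hence $W\Theta=0$ and $\gamma^{\mathrm T}h=0$. Write $\Theta=V\Theta'$, where the columns of $V$ are an orthonormal basis of $\mathcal N(W)$. This substitution preserves $v$ and $\rho$. Since $\sum h_iV^{\mathrm T}N_iV=0$, one constraint becomes redundant and can be deleted. The sets $\mathcal K_m$ increase with $m$, so by repeating this step we may assume (8).

By (8), the set $\{\alpha:\sum\alpha_iN_i\le M+I,\ \gamma^{\mathrm T}\alpha\ge0\}$ is compact. Thus the supremum in (4) is attained in this set for $0<\delta\le1$. A limit point $\alpha^*$ of the maximizers as $\delta\downarrow0$ satisfies

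$$\sum_i\alpha_i^*N_i\le M,\qquad\gamma^{\mathrm T}\alpha^*=v. \tag{9}$$

Now apply Theorem 4.6 to

$$A(\alpha)=\begin{bmatrix}M-\sum_i\alpha_iN_i&0\\0&\gamma^{\mathrm T}\alpha-v\end{bmatrix},\qquad H=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

The set $\mathcal F_0$ is nonempty by (9) and bounded by (8). By (4) and Lemma 2.2,

$$\sigma(\delta)=g(\delta)+\delta\asymp\delta^{1/(1+\kappa)}.$$

Hence $\kappa\in\mathcal K_k$.

Next, assume $v>0$, so that $M\ne0$. After an invertible recombination of the constraints, $\gamma=(1,0,\dots,0)^{\mathrm T}$. We apply Theorem 4.6 to a pencil in only $k-1$ variables:

$$A(x)=M-vN_1-\sum_{i=2}^kx_iN_i,\qquad H=M.$$

Again $\mathcal F_0$ is nonempty by (9) and bounded by (8). For $0\le s<1$, the inequality $sM\le A(x)+\delta I$ is equivalent to

$$\frac{v}{1-s}N_1+\sum_{i=2}^k\frac{x_i}{1-s}N_i\le M+\frac{\delta}{1-s}I.$$

The feasible set in (4) is convex and contains $0$. Therefore, for $0\le s\le1/2$ and $0<\delta\le1/2$,

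$$s\le\sigma(\delta)\quad\text{if and only if}\quad\frac{vs}{1-s}\le g\Big(\frac{\delta}{1-s}\Big). \tag{10}$$

Let $\delta$ be small. Then the right-hand inequality fails at $s=1/2$, so $\sigma(\delta)<1/2$. Since $g$ is nondecreasing, applying (10) with $s=g(\delta)/(2v)$ and with $s=\sigma(\delta)$ gives

$$\frac{g(\delta)}{2v}\le\sigma(\delta)\le\frac{g(2\delta)}{v}.$$

Thus $\sigma(\delta)\asymp\delta^{1/(1+\kappa)}$, and $\kappa\in\mathcal K_{k-1}$. □

**Proposition 5.2** *Assume $k<\tau_r$. Then $\mathcal K_k\subseteq\mathcal E(k,r)$ and $\mathcal K_{k-1}\subseteq\mathcal E_+(k,r)$.*

*Proof* Let $\kappa\in\mathcal K_k$. By Lemma 3.2, $\beta_*\triangleq1/(1+\kappa)$ belongs to a mediated set $\mathcal B$ with $|\mathcal B^\circ|\le k$. Introduce a variable $\alpha_\beta$ for each $\beta\in\mathcal B^\circ$, and set $\alpha_0=1$ and $\alpha_1=0$. Define $M$ and the matrices $N_\beta$ by

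$$M-\sum_{\beta\in\mathcal B^\circ}\alpha_\beta N_\beta=\bigoplus_{\beta\in\mathcal B^\circ}\begin{bmatrix}\alpha_{\beta^-}&\alpha_\beta\\\alpha_\beta&\alpha_{\beta^+}\end{bmatrix},$$

and define $\gamma$ by $\gamma^{\mathrm T}\alpha=\alpha_{\beta_*}$. The matrix $M$ is diagonal with entries $0$ and $1$.

Let $0<\delta\le1$. The point $\alpha_\beta=\delta^\beta$, $\beta\in\mathcal B^\circ$, is feasible in (4). For an arbitrary feasible point, put $w_\beta=(|\alpha_\beta|+\delta)\delta^{-\beta}$ for $\beta\in\mathcal B$. Then $w_0\le2$ and $w_1=1$, and the determinants of the blocks give

$$w_\beta\le\sqrt{w_{\beta^-}w_{\beta^+}}+1\le\tfrac12(w_{\beta^-}+w_{\beta^+})+1,\qquad\beta\in\mathcal B^\circ.$$

With $w=(w_\beta)_{\beta\in\mathcal B^\circ}$, every entry of $(I-T)w$ is thus at most $3$. By Lemma 3.1, $w$ is bounded independently of $\delta$. Hence the supremum in (4) is finite and has order $\beta_*$.

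Proposition 2.3 now gives $\mathcal D\ne\varnothing$, $v=0$, and $g(\delta)\asymp\delta^{\beta_*}$. Since $\beta_*<1$, Lemma 2.2 shows that there is no solution and that the escape exponent is $\kappa$.

For $\kappa\in\mathcal K_{k-1}$, start from such an example with at most $k-1$ constraints. Append a row $\xi$ to $\Theta$, add $\|\xi\|^2$ to the objective, and impose $\|\xi\|^2=1$. This adds $1$ to both $v$ and $\rho$. □

Table 1 realizes all of $\mathcal K_2=\{1/3,1/2,1,2,3\}$ with scalar variables.

**Table 1** Problems without a solution, $r=1$

| Example | Objective | Constraints | $v$ | $\kappa$ |
|---|---|---|---|---|
| 1 | $y^2$ | $wz=1,\ \ yz-w^2=0$ | 0 | 1/3 |
| 2 | $y^2$ | $xz-w^2=1,\ \ yw-x^2=0$ | 0 | 1/2 |
| 3 | $y^2$ | $yz=1$ | 0 | 1 |
| 4 | $y^2$ | $yw-x^2=1,\ \ xz-w^2=0$ | 0 | 2 |
| 5 | $y^2$ | $yw=1,\ \ yz-w^2=0$ | 0 | 3 |
| 6 | $x^2+y^2$ | $yz=1,\ \ x^2=1$ | 1 | 1 |

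In Example 2, $z^2=(1+w^2)^2/|yw|\ge1/|y|$, and this order is reached at $w=1$. In Example 4, $z^2\ge|w|^3/|y|\ge y^{-4}$, and this order is reached at $x=1$. The other entries follow by solving the constraints.

## 6 Escape exponents for $k\ge\tau_r$

Let $p,q$ be positive integers, and put $d\triangleq p+q$ and $n\triangleq d+r+1$. Denote the rows of $\Theta$ by

$$a,\ b,\ y_0,\dots,y_{d-1},\ e_1,\dots,e_{r-1}\in\mathbb R^r.$$

Put $y_d\triangleq0$ and

$$P\triangleq\sum_{i=0}^{d-1}\|y_i\|^2-\langle a,y_0\rangle.$$

We minimize $\mathcal J=\|y_p\|^2$ subject to

$$\|y_p\|^2-P=1, \tag{11}$$

$$\|a\|^2-\|b\|^2-\langle a,y_0\rangle=0, \tag{12}$$

$$\sum_{i=0}^{d-1}\langle y_i,y_{i+1}\rangle-\langle b,y_0\rangle=0, \tag{13}$$

$$e_1,\dots,e_{r-1}\text{ are orthonormal},\qquad\langle e_i,a\rangle=\langle e_i,b\rangle=0\quad(1\le i<r). \tag{14}$$

These constraints have the form (2), and their number is

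$$3+\tfrac12r(r-1)+2(r-1)=\tau_r.$$

For $r=1$, only (11)–(13) are present.

**Lemma 6.1** *Assume (12), (13), and $b=ta$ for some $t\in\mathbb R$. Then*

$$(1+t^2)P=\|y_0-(1-t^2)a\|^2+\sum_{i=0}^{d-1}\|y_{i+1}-ty_i\|^2. \tag{15}$$

*Proof* Put $Y=\sum_i\|y_i\|^2$ and $c=\langle a,y_0\rangle$. By (12), $(1-t^2)\|a\|^2=c$, so the first term on the right equals $\|y_0\|^2-(1-t^2)c$. By (13), the sum equals $(1+t^2)Y-\|y_0\|^2-2t^2c$. The total is $(1+t^2)(Y-c)$. □

**Proposition 6.2** *The problem of minimizing $\|y_p\|^2$ subject to (11)–(14) is feasible, has infimum $1$, has no solution, and has escape exponent $p/q$.*

*Proof* Let $\Theta$ be feasible. If $a=0$, then $P\ge\|y_p\|^2$, which contradicts (11). Thus $a\ne0$, and (14) gives $b=ta$ for some $t$. By (15), $P\ge0$, and hence $\mathcal J=1+P\ge1$.

Put $\mu\triangleq d\sqrt{2P}$, and suppose that $\mu\le1/2$. If $|t|>1$, then (15) gives $\|y_i\|\le\|y_{i+1}\|+\sqrt{2P}$ for $i<d$. Since $y_d=0$, this implies $\|y_p\|\le\mu$, which contradicts $\mathcal J\ge1$.

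Hence $|t|\le1$, and (15) gives $\|y_{i+1}-ty_i\|\le\sqrt{2P}$. Summing these errors, we obtain

$$\|y_i-t^iy_0\|\le\mu,\qquad0\le i\le d.$$

The cases $i=p$ and $i=d$ yield

$$\tfrac12\le|t|^p\|y_0\|=\big(|t|^d\|y_0\|\big)^{p/d}\|y_0\|^{q/d}\le\mu^{p/d}\|\Theta\|^{q/d}.$$

It follows that $P>0$ at every feasible point. Moreover, there is $c>0$ such that

$$\|\Theta\|^2\ge c\,(\mathcal J(\Theta)-1)^{-p/q} \tag{16}$$

for all feasible $\Theta$ with $\mathcal J(\Theta)-1\le1/(8d^2)$.

For the reverse bound, take the $e_i$ to be the first $r-1$ coordinate vectors. Take all other rows to be multiples of the last coordinate vector, and identify them with scalars. For small $t>0$, set

$$a=1,\qquad b=t,\qquad y_i=(1-t^2)t^i\quad(0\le i<d).$$

Then (12) and (14) hold, and the left-hand side of (13) equals $-t^{2d-1}y_0$. That expression is affine in $y_1$ with slope $y_0+y_2$. We can therefore satisfy (13) by adding

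$$\frac{t^{2d-1}y_0}{y_0+y_2}=O(t^{2d-1})$$

to $y_1$. Before this correction, the only nonzero term on the right of (15) is $(t^dy_0)^2$. Since $d\ge2$, the corrected point satisfies

$$P=t^{2d}(1+o(1)),\qquad y_p^2=t^{2p}(1+o(1)).$$

Multiply $a$, $b$, and all $y_i$ by $(y_p^2-P)^{-1/2}$. The resulting point $\Theta(t)$ satisfies (11)–(14), and

$$\mathcal J(\Theta(t))-1\asymp t^{2q},\qquad\|\Theta(t)\|^2\asymp t^{-2p}.$$

Thus $v=1$ and $\rho(\varepsilon)=O(\varepsilon^{-p/q})$. Together with (16), this proves the result. □

In these examples $M$ has rank one, and the entries of all data are bounded independently of $n$. The choice $r=q=1$ gives escape exponent $n-3$ with three constraints in $n\ge4$ variables. With two constraints, the exponent never exceeds $3$.

## 7 Classification and existence of solutions

Every escape exponent is a positive rational number. Propositions 5.1, 5.2, and 6.2 therefore give the classification.

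**Theorem 7.1** *Let $k,r\ge1$. For the feasible problems (1), (2) with $M\ge0$ and arbitrary $n$, the following statements hold:*

*(i) If $k<(r+1)(r+2)/2$, then $\mathcal E(k,r)=\mathcal K_k$ and $\mathcal E_+(k,r)=\mathcal K_{k-1}$.*

*(ii) If $k\ge(r+1)(r+2)/2$, then $\mathcal E(k,r)$ and $\mathcal E_+(k,r)$ both consist of all positive rational numbers.*

In case (i) the exponents are bounded away from zero. A minimizing sequence that grows slowly enough therefore guarantees a solution, even if the sequence is unbounded.

**Corollary 7.2** *Assume $k<\tau_r$ and $\mathcal D\ne\varnothing$, and put $\lambda=2^{k+1}-2$. Then (1), (2) has a solution if and only if there are $\Theta_j\in\mathcal D$ such that*

$$\mathcal J(\Theta_j)\to v\quad\text{and}\quad(\mathcal J(\Theta_j)-v)\,\|\Theta_j\|^\lambda\to0. \tag{17}$$

*No smaller $\lambda>0$ makes this criterion valid for all $n$ and all data. If $k\ge\tau_r$, then no $\lambda>0$ does.*

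*Proof* A solution provides a constant sequence. If there is no solution, then $\rho(\varepsilon)\asymp\varepsilon^{-\kappa}$ shows that a sequence satisfying (17) exists if and only if $\kappa\lambda<2$. By Theorem 7.1, the least escape exponent is $1/(2^k-1)$ when $k<\tau_r$, and arbitrarily small exponents occur when $k\ge\tau_r$. □

## 8 Conclusions

For a positive-semidefinite objective and $k$ equality constraints of the form (2), we determined all rates at which the smallest nearly optimal points can escape to infinity. Below the threshold $k=(r+1)(r+2)/2$ there are finitely many rates, independently of the dimension, and requiring a positive infimum has the same effect as removing one constraint. The existence theorem of [11] is the first case of this rule. At the threshold, rationality is the only restriction that remains. The classification lets $n$ vary, and we have not determined the set of exponents in a prescribed dimension.

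## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of testing attainment of the optimal value in nonlinear optimization. Math. Program. **184**, 221–241 (2020)
2. Allamigeon, X., Gaubert, S., Skomra, M.: Tropical spectrahedra. Discrete Comput. Geom. **63**, 507–548 (2020)
3. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
4. Basu, S., Mohammad-Nezhad, A.: On the central path of semidefinite optimization: degree and worst-case convergence rate. SIAM J. Appl. Algebra Geom. **6**, 299–318 (2022)
5. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
6. Degtyarev, A., Itenberg, I., Kharlamov, V.: On the number of components of a complete intersection of real quadrics. arXiv:0806.4077 (2008)
7. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
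8. Hsia, Y., Lin, G.-X., Sheu, R.-L.: A revisit to quadratic programming with one inequality quadratic constraint via matrix pencil. Pac. J. Optim. **10**, 461–481 (2014)
9. Luo, Z.-Q., Zhang, S.: On extensions of the Frank–Wolfe theorems. Comput. Optim. Appl. **13**, 87–110 (1999)
10. Morenko, Y., Vinel, A., Yu, Z., Krokhmal, P.: On p-norm linear discrimination. Eur. J. Oper. Res. **231**, 784–789 (2013)
11. Palanthandalam-Madapusi, H.J., Van Pelt, T.H., Bernstein, D.S.: Matrix pencils and existence conditions for quadratic programming with a sign-indefinite quadratic equality constraint. J. Glob. Optim. **45**, 533–549 (2009)
12. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
13. Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. **34**, 977–1005 (2024)
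14. Reznick, B.: Forms derived from the arithmetic-geometric inequality. Math. Ann. **283**, 431–464 (1989)
15. Sremac, S., Woerdeman, H.J., Wolkowicz, H.: Error bounds and singularity degree in semidefinite programming. SIAM J. Optim. **31**, 812–836 (2021)
16. Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)
17. Wang, J.: Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. SIAM J. Optim. **34**, 1490–1514 (2024)
18. Xia, Y., Wang, S., Sheu, R.-L.: S-lemma with equality and its applications. Math. Program. **156**, 513–547 (2016)
19. Sharp gradient exponents for equality-constrained generalized trust-region subproblems. Preprint, arXiv:2612.36926 (2026)
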